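# Self-Tuning ADMM for Distributed Dynamic Beam-forming

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks whether the base stations of a multi-cell network can find a good penalty for the alternating direction method of multipliers (ADMM) without sharing channel state information (CSI). For minimum-power down-link beam-forming they can: each interference link uses its current multiplier divided by its current consistency variable. We show that ADMM then becomes exactly a damped form of the up-link down-link duality iteration, with the penalties equal to twice the virtual up-link powers. The rule needs no safeguard and no extra message. It converges from every positive starting point whenever the problem is feasible, and we determine its local rate. After a small change in the decomposition, we obtain explicit iteration and tracking bounds in which the network size and the near-far ratio enter only logarithmically. In contrast, every fixed common penalty can be slowed by the square root of the near-far ratio. Moreover, no fixed choice of per-link penalties has a worst-case error half-life below half the asymptotic half-life of the rule.

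**Index Terms**—ADMM, decentralized optimization, dynamic optimization, multi-cell wireless networks, penalty selection, up-link down-link duality

## I. Introduction

Base stations that coordinate their beam-formers can guarantee each user a target signal to interference and noise ratio (SINR) at minimum total power. Because collecting all CSI at one node is costly, the problem is usually treated by distributed algorithms, of which two families are prominent [9].

The first family iterates on the powers of a virtual up-link [4], [5]. Its analysis rests on monotonicity [6], and geometric rates are known for such iterations [7], [8]. The second family copies the inter-cell interference terms and reconciles the copies by ADMM [2], [3]. Maros and Jaldén [1] proved that one ADMM iteration per channel change suffices to follow the optimum when the channel moves slowly enough. Their theorem gives no rate, and their later analysis [15] leaves time-varying constraints aside.

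The experiments in [1] show a strong dependence on the penalty $\rho$. The authors note that the best value is unknown and that channel-dependent values help [3]. They set such values aside because computing them would centralize the CSI. We ask whether this is necessary. *Does the right penalty have a meaning in the network, and can the base stations obtain it from the messages they already exchange?*

Rate-optimal penalties are known for certain quadratic programs [10] and, in the worst-case sense, for smooth strongly convex problems [11]. The decomposed beam-forming problem is of neither type.

The idea of using a dual-to-primal ratio is not new. Lorenz and Tran-Dinh [12] use a ratio of norms. They report that the raw step sizes can diverge, and they prove convergence after clipping them and making their changes summable. Ran and Dai [13] derive the entrywise ratio at the optimum from a worst-case bound, and propose substituting the current iterates as an empirical method. Zaupa and Johansson [14] analyze per-constraint adaptation for strongly convex quadratic programs, with penalties that are bounded and updated sufficiently rarely.

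Here the entrywise ratio is applied at every iteration with no safeguard. Our main observation, which appears to be new, is that it turns the second family of algorithms into the first. This gives ADMM global, quantitative guarantees that the results above do not supply. We do not claim that the resulting method is faster than the up-link iteration itself.

Section II states the problem and the main results. Section III proves convergence and tracking under three structural assumptions, which Section IV verifies. Section V proves the lower bounds for fixed penalties, and Section VI concludes.

## II. Problem formulation

There are $B\ge2$ base stations with $N_T$ antennas each, and $K$ single-antenna users. User $k$ is served by station $b(k)$, and $\mathcal U(b)$ is the set of users of station $b$. The channel from station $m$ to user $k$ is $\mathbf h_{mk}$, and the noise variance is $\sigma_k^2>0$. Given targets $\gamma_k>0$, the problem is

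$$
\min_{\mathbf W}\ \|\mathbf W\|_F^2\quad\text{s.t.}\quad 
\mathrm{SINR}_k\triangleq\frac{|\mathbf h_{b(k)k}^H\mathbf w_k|^2}{\sum_{l\ne k}|\mathbf h_{b(l)k}^H\mathbf w_l|^2+\sigma_k^2}\ge\gamma_k\quad\forall k. \tag{1}
$$

Phases are fixed by requiring $\mathbf h_{b(k)k}^H\mathbf w_k>0$. When (1) is feasible, its unique solution is $\mathbf W^\star$ and its value is $P^\star$. We always assume that each cell could meet its targets if the other cells were silent, since otherwise the local problems below are infeasible.

A *link* is a pair $e=(m,k)$ with $m\ne b(k)$, and we write $k(e)=k$. A quantity indexed by users is also regarded as indexed by links, through $\lambda_e=\lambda_{k(e)}$. Operations on link vectors are entrywise, and a sum without an index runs over links.

Each link has two copies of its interference amplitude: $t_e$ at the interfering station and $s_e$ at the serving station. We allow a share $\theta_k^2$ of the noise to be counted with each link, and put

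$$
\hat\sigma_k^2=\sigma_k^2-(B-1)\theta_k^2,\qquad I_k(s)=\hat\sigma_k^2+\sum_{e:\,k(e)=k}s_e^2 .
$$

Let $\mathcal C$ be the convex set of triples $(\mathbf W,s,t)$ such that, for all $k\in\mathcal U(b)$ and all $e=(m,k)$,

$$
\mathbf h_{bk}^H\mathbf w_k\ge\sqrt{\gamma_k}\Big(\sum_{l\in\mathcal U(b)\setminus k}|\mathbf h_{bk}^H\mathbf w_l|^2+I_k(s)\Big)^{1/2},\qquad
t_e\ge\Big(\theta_e^2+\sum_{l\in\mathcal U(m)}|\mathbf h_{mk}^H\mathbf w_l|^2\Big)^{1/2}. \tag{2}
$$

Problem (1) is equivalent to minimizing $\|\mathbf W\|_F^2$ over $\mathcal C$ subject to $s=t=\tau$, where $\tau$ is the consistency variable. We consider two choices of $\theta$:

- $\theta_k=0$ is the decomposition used in [1].
- $\theta_k^2=\sigma_k^2/B$ is the *noise-split* decomposition, which keeps $t$ away from zero.

As in [1], the two multipliers of a link have opposite signs, so one number $\nu_e$ represents both.

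> **Algorithm 1: Self-tuning ADMM**
>
> Choose $\tau^{[0]}>0$ and $\nu^{[0]}>0$. In slot $i=0,1,\dots$, with channel $\mathbf H^{[i]}$ and $(\tau,\nu)=(\tau^{[i]},\nu^{[i]})$:
>
> 1. Set $\rho_e=\nu_e/\tau_e$ on every link.
> 2. Obtain $(\mathbf W,s,t)$ from the following problem, which separates over the stations:
> $$\min_{\mathcal C}\ \|\mathbf W\|_F^2+\sum\Big[\nu(t-s)+\frac\rho2(t-\tau)^2+\frac\rho2(s-\tau)^2\Big]. \tag{3}$$
> 3. Exchange $s_e$ and $t_e$ between the two ends of each link.
> 4. Pass to the next slot with
> $$\tau^+=\tfrac12(s+t),\qquad \nu^+=\nu+\tfrac\rho2(t-s). \tag{4}$$

Steps 2–4 with a constant scalar $\rho$ are the algorithm of [1]. Both ends of a link know $\tau_e$ and $\nu_e$, so Step 1 requires no communication.

We next recall the virtual up-link. Given link prices $\mu\ge0$, let $\lambda=\Lambda(\mu)$ be the positive solution of

$$
\lambda_k\,\mathbf h_{bk}^H\Big(\mathbf I+\sum_{l\notin\mathcal U(b)}\mu_{(b,l)}\mathbf h_{bl}\mathbf h_{bl}^H+\sum_{l\in\mathcal U(b)\setminus k}\lambda_l\mathbf h_{bl}\mathbf h_{bl}^H\Big)^{-1}\mathbf h_{bk}=\gamma_k,\qquad k\in\mathcal U(b). \tag{5}
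$$

These are the up-link powers that each cell needs when the foreign users transmit with powers $\mu$. If (1) is feasible, $\Lambda$ has a unique fixed point $\lambda^\star$, the vector of virtual up-link powers of [5]. Define

$$
G_{ef}=\frac{\partial\Lambda_f}{\partial\mu_e}(\lambda^\star),\qquad r=\text{spectral radius of }\mathbf G,\qquad \chi(\mathbf H)=\max_k\frac{\lambda_k^\star}{\Lambda_k(0)} . \tag{6}
$$

The *load* $\chi$ is the largest factor by which the other cells raise a user's up-link power. We will see that $r\le1-1/\chi$.

Let $\tau^\star$ be the optimal consistency variable. We measure the error by

$$
\mathrm{err}^2=\frac{\|\mathbf W-\mathbf W^\star\|_F^2}{P^\star}+\sum_k\frac{\lambda_k^\star\sigma_k^2}{P^\star}\Big(\sqrt{\mathrm{SINR}_k/\gamma_k}-1\Big)^2. \tag{7}
$$

The SINRs here are those actually received, and their weights sum to one. The *local rate* of an algorithm is the spectral radius of the Jacobian of $(\tau,\nu)\mapsto(\tau^+,\nu^+)$ at $z^\star=(\tau^\star,2\lambda^\star\tau^\star)$.

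**Theorem 1.** *Let the channel be constant, and use either decomposition.*

*(a) Algorithm 1 keeps $\tau$ and $\nu$ positive, and $\mu=\rho/2$ obeys*
$$
\mu^+=\frac{t}{s+t}\,\mu+\frac{s}{s+t}\,\Lambda(\mu).
$$

*(b) The penalties remain bounded if and only if (1) is feasible. In that case $\rho^{[i]}\to2\lambda^\star$ and $\mathbf W^{[i]}\to\mathbf W^\star$.*

*(c) If (1) is feasible and $\tau^\star>0$, the local rate is exactly $(1+r)/2$. With noise splitting, $\tau^\star>0$ always holds.*

For the dynamic result, let $\mathbf H^{[0]},\mathbf H^{[1]},\dots$ be feasible channels with loads at most $\chi$. Suppose that no entry of $\log\lambda^\star$ or $\log\tau^\star$ changes by more than $\delta$ between consecutive slots. Let $\Gamma\ge2$ be a common upper bound on

$$
K,\quad B,\quad \chi,\quad \frac{\lambda_k^{\star[i]}\sigma_k^2}{\lambda_l^{\star[j]}\sigma_l^2},\quad \Big(\frac{\rho_e^{[0]}}{2\lambda_e^{\star[0]}}\Big)^{\pm1},\quad\Big(\frac{\tau_e^{[0]}}{\tau_e^{\star[0]}}\Big)^{\pm1}
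$$

over all indices, and set $L=\lceil11\log_2\Gamma\rceil$.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. With noise splitting, if $\delta\le c/(\chi^2L)$ and $0<\epsilon<1$, then*
$$
\mathrm{err}^{[i]}\le\epsilon+C\chi^{5/2}L\,\delta\qquad\text{for all } i\ge C\chi L\big(L+\log(1/\epsilon)\big).
$$
*For a constant channel, $\mathrm{err}^{[i]}\le\epsilon$ for all $i\ge C\chi\big(L^2+\log(1/\epsilon)\big)$.*

On a compact set of feasible channels, $\chi$ and $\Gamma$ are finite and $\delta=O(\sup_i\|\mathbf H^{[i+1]}-\mathbf H^{[i]}\|)$, as shown in Section IV. Theorem 2 therefore covers the channel sequences considered in [1].

The last result concerns Steps 2–4 with fixed penalties, which may be chosen with full CSI. For $z=(\tau,\nu)$ write $\|z\|_\rho^2=\sum(\rho\tau^2+\nu^2/\rho)$. The Lyapunov function of [1] is $2\|z-z^\star\|_\rho^2$.

**Theorem 3.** *Let the channel be constant and feasible, use either decomposition, and put $\ell=(1+r)/(1-r)$.*

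*(a) There are starting points $z^{[0]}\ne z^\star$, arbitrarily close to $z^\star$, such that for every fixed vector $\rho>0$,*
$$
\|z^{[i]}-z^\star\|_\rho\ge(1-i/\ell)\,\|z^{[0]}-z^\star\|_\rho .
$$

*(b) For two mirror-image cells with one user each and $\tau^\star>0$, the smallest local rate of a common penalty is $(1+r)/2$. It is attained at $\rho=2\lambda^\star$.*

*(c) For each $g\ge1$ there is a network with $B=K=N_T=2$, $\chi=3/2$ and near-far power ratio $g$ on which Algorithm 1 has local rate $7/12$, while every fixed common penalty has local rate at least $1-5/\sqrt g$.*

By (a), fixed penalties need at least $\ell/2$ iterations to halve the error in the worst case. The local rate of Algorithm 1 halves it within $\ell$ iterations, because $((1+r)/2)^\ell=(1+1/\ell)^{-\ell}\le1/2$. This compares a worst-case transient with an asymptotic rate. It does not assert that $2\lambda^\star$ minimizes the local rate in every network.

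## III. Tracking with self-tuning ADMM

This section uses three properties, which are proved in Section IV. We write $\partial_e=\partial/\partial\mu_e$.

**(A1)** Each $\Lambda_k$ is positive, smooth, nondecreasing and concave on $\mu\ge0$.

**(A2)** For fixed $\mu\ge0$ and $s$, the minimum of $\|\mathbf W\|_F^2+\sum\mu(t^2-\theta^2)$ over $(\mathbf W,s,t)\in\mathcal C$ equals $\sum_k\Lambda_k(\mu)I_k(s)$. For $\mu>0$, the minimizer $(\mathbf W(\mu,s),t(\mu,s))$ is unique, makes (2) tight, and satisfies
$$
t_e(\mu,s)^2=\theta_e^2+\sum_k\partial_e\Lambda_k(\mu)\,I_k(s). \tag{8}
$$

**(A3)** Problem (1) is feasible if and only if $\Lambda(\mu)\le\mu$ for some $\mu\ge0$. In that case $\Lambda$ has a unique fixed point $\lambda^\star$, and
$$
t(\lambda^\star,\tau^\star)=\tau^\star,\quad \mathbf W(\lambda^\star,\tau^\star)=\mathbf W^\star,\quad P^\star=\sum_k\lambda_k^\star\sigma_k^2,\quad\sum\lambda^\star\tau^{\star2}\le\chi P^\star .
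$$

From now on $\chi$ is any upper bound on the load and $q=1-1/\chi$. The letter $C$ denotes absolute constants that may change from line to line.

We need two consequences of (A1), of a kind familiar for positive concave maps [7], [8]. First, concavity gives
$$
\sum_e\mu_e\,\partial_e\Lambda_k(\mu)\le\Lambda_k(\mu)-\Lambda_k(0),\qquad\text{and hence}\qquad\sum_e\lambda_e^\star G_{ef}\le q\lambda_f^\star . \tag{9}
$$
Second, with $d(\mu)=\max_e\max\{\mu_e/\lambda_e^\star,\lambda_e^\star/\mu_e\}-1$,
$$
d(\Lambda(\mu))\le q\,d(\mu). \tag{10}
$$
Indeed, for $d=d(\mu)$, monotonicity and concavity give
$$
\Lambda(\mu)\le(1+d)\lambda^\star-d\Lambda(0)\le(1+qd)\lambda^\star,\qquad
\Lambda(\mu)\ge\Big(\frac q{1+d}+1-q\Big)\lambda^\star\ge\frac{\lambda^\star}{1+qd}.
$$

The first lemma solves an ADMM step for arbitrary penalties.

**Lemma 1.** *Let $\mu>0$ and $s$ be given, and put $\lambda=\Lambda(\mu)$, $\mathbf W=\mathbf W(\mu,s)$ and $t=t(\mu,s)$. For all $(\tilde{\mathbf W},\tilde s,\tilde t)\in\mathcal C$,*
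$$
\mathrm{Re}\langle\mathbf W,\tilde{\mathbf W}-\mathbf W\rangle+\sum\mu t(\tilde t-t)-\sum\lambda s(\tilde s-s)\ge0. \tag{11}
$$
*If $\rho>0$, $\tau$ and $\nu$ satisfy*
$$
\nu+\rho(t-\tau)=2\mu t,\qquad\nu-\rho(s-\tau)=2\lambda s, \tag{12}
$$
*then $(\mathbf W,s,t)$ is the solution of (3), and*
$$
\tau^+=\frac{s+t}2,\quad\nu^+=\lambda s+\mu t,\quad\tau^+-\tau=\frac{\mu t-\lambda s}\rho,\quad\nu^+-\nu=\frac{\rho(t-s)}2. \tag{13}
$$

*Proof.* By (A2), the function $\|\tilde{\mathbf W}\|_F^2+\sum\mu\tilde t^2-\sum\lambda\tilde s^2$ is at least $\sum\mu\theta^2+\sum_k\lambda_k\hat\sigma_k^2$ on $\mathcal C$, with equality at $(\mathbf W,s,t)$. Since $\mathcal C$ is convex, the first-order necessary condition at this minimizer is (11). Under (12), inequality (11) is also the optimality condition of the strongly convex problem (3). Adding and subtracting the equations in (12) gives (13). ∎

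Adding (11) for two pairs $(\mu,s)$ and $(\tilde\mu,\tilde s)$ yields
$$
\|\mathbf W-\tilde{\mathbf W}\|_F^2+\sum(\mu t-\tilde\mu\tilde t)(t-\tilde t)\le\sum(\lambda s-\tilde\lambda\tilde s)(s-\tilde s). \tag{14}
$$

In Algorithm 1 we have $\nu=\rho\tau$, so the first equation of (12) holds with $\mu=\rho/2$, *whatever $t$ is*. The interfering station simply pays the price $\rho_e/2$ per unit of interference power. The second equation is solved by
$$
s=\frac{2\mu\tau}{\mu+\lambda}=\frac\nu{\mu+\lambda}>0. \tag{15}
$$
Hence $\tau^+,\nu^+>0$, and $\mu^+=\nu^+/(2\tau^+)$ has the two expressions
$$
\mu^+=(1-\omega)\mu+\omega\lambda,\qquad\omega=\frac s{s+t}=\frac\mu{\mu+\lambda}\,\frac\tau{\tau^+}, \tag{16}
$$
$$
\frac1{\mu^+}=\frac{1-\tilde\omega}\mu+\frac{\tilde\omega}\lambda,\qquad\tilde\omega=\frac{\lambda s}{\lambda s+\mu t}=\frac\lambda{\mu+\lambda}\,\frac\nu{\nu^+}. \tag{17}
$$
This proves Theorem 1(a).

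The damping weights are chosen by the algorithm and can be arbitrarily small. However, the factors $\tau/\tau^+$ and $\nu/\nu^+$ telescope, so a link can stall only while its variables grow exponentially. The next lemma limits such growth, even when the current beam directions cannot support the targets.

**Lemma 2.** *Let $E=\sum\mu\tau^2$. If $\Lambda(\mu)\le X\Lambda(0)$, then one step of Algorithm 1 gives*
$$
E^+\le\Big(1-\frac1{2X}\Big)E+\frac12\Big(\sum\mu\theta^2+\sum_k\lambda_k\hat\sigma_k^2\Big).
$$

*Proof.* By (15), $(\mu+\lambda)s=2\mu\tau$ and $\lambda s^2\le\mu\tau^2$. Therefore
$$
E^+=\tfrac14\sum(\lambda s+\mu t)(s+t)\le\tfrac14\sum\mu(\tau+t)^2\le\tfrac12\Big(E+\sum\mu t^2\Big).
$$
By (8) and (9), $\sum\mu t^2\le\sum\mu\theta^2+(1-1/X)\sum_k\lambda_kI_k(s)$. Finally, $\sum_k\lambda_kI_k(s)\le\sum_k\lambda_k\hat\sigma_k^2+E$. ∎

Once the penalties are nearly right, the other variables follow. Let $\|x\|_\star^2=\sum\lambda^\star x^2/P^\star$, so that $\|\tau^\star\|_\star\le\sqrt\chi$.

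**Lemma 3.** *Let (1) be feasible, $u=\|\tau-\tau^\star\|_\star$ and $d=d(\mu)\le1/(24\chi)$. Then*
$$
\|\tau^+-\tau^\star\|_\star\le\Big(1-\frac1{8\chi}\Big)u+3\sqrt\chi\,d,\qquad\mathrm{err}\le C(u+\sqrt\chi\,d).
$$

The proof is in Appendix A.

*Proof of Theorem 1(b).* If (1) is feasible, (10) and (16) show that $d(\mu^{[i]})$ is nonincreasing. The penalties are therefore bounded.

Now assume only that they are bounded. Then $\lambda^{[i]}$ is bounded, and $\mu^{[i]}\ge\min\{\mu^{[0]},\Lambda(0)\}>0$. Lemma 2 bounds $E$, and hence $\tau$. By (16), $\omega\ge a\tau/\tau^+$ for some constant $a>0$. The inequality of arithmetic and geometric means gives, on every link,
$$
\sum_{j<i}\omega^{[j]}\ge a\,i\,\big(\tau^{[0]}/\tau^{[i]}\big)^{1/i}\longrightarrow\infty .
$$
Consequently all limit points of $\mu_e^{[i]}$ lie between $\liminf\lambda_e^{[i]}$ and $\limsup\lambda_e^{[i]}$. In particular, $\underline\mu=\liminf\mu^{[i]}$ satisfies $\underline\mu\ge\Lambda(\underline\mu)$, so (1) is feasible by (A3). By (10), the limit $d_\infty$ of $d(\mu^{[i]})$ then satisfies $d_\infty\le qd_\infty$, and so it is zero. Lemma 3 gives $\tau^{[i]}\to\tau^\star$ and $\mathrm{err}^{[i]}\to0$. ∎

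*Proof of Theorem 1(c).* In the coordinates $(\mu,\tau)$ the iteration is smooth near $(\lambda^\star,\tau^\star)$. At that point $\omega=1/2$ and $\lambda=\mu$. Thus $\partial\mu^+/\partial\tau=0$ and $\partial\mu^+/\partial\mu=(\mathbf I+\mathbf G^T)/2$.

If $\mu=\lambda^\star$, then $s=\tau$, and (8) gives
$$
\partial\tau^+/\partial\tau=\tfrac12\big(\mathbf I+\mathrm{diag}(\tau^\star)^{-1}\mathbf G\,\mathrm{diag}(\tau^\star)\big).
$$
The Jacobian is block triangular, and both diagonal blocks have the spectrum of $(\mathbf I+\mathbf G)/2$. Since $\mathbf G\ge0$, the Perron–Frobenius theorem gives the radius $(1+r)/2$. ∎

For tracking we make the telescoping argument quantitative. The next lemma allows the channel to change in every slot.

**Lemma 4.** *Fix a link and an integer $n\ge3$. If $\tau^{[i+n]}\le2^n\tau^{[i]}$ and $\lambda^{[j]}\le U$ for $i\le j<i+n$, then*
$$
\mu^{[i+n]}\le\max\{U,\ (U+\mu^{[i]})/2\}.
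$$
*The same holds with $(\mu,\lambda,\tau)$ replaced by $(1/\mu,1/\lambda,\nu)$.*

*Proof.* By (16), $\mu^+-U\le(1-\omega)(\mu-U)$. If $\mu\le U$ at some time in the window, this persists. Otherwise $\mu>\lambda$ throughout, so $\omega\ge\tau/(2\tau^+)$. The geometric mean of the $n$ weights is then at least $1/4$, and so is their arithmetic mean. Hence $\prod_j(1-\omega^{[j]})\le(3/4)^n\le1/2$. The second statement follows in the same way from (17). ∎

*Proof of Theorem 2.* Let $d^{[i]}$ and $u^{[i]}$ be the quantities of Lemma 3, computed for $\mathbf H^{[i]}$.

*Step 1: range of the iterates.* Let $p=\inf_{i,k}\lambda_k^{\star[i]}\sigma_k^2$. Then $\lambda_k^\star\sigma_k^2\in[p,\Gamma p]$ and $P^\star\le\Gamma^2p$ in every slot. Suppose that $1+d^{[j]}\le2\Gamma$ in all slots up to some time. In those slots,
$$
\Gamma^{-2}p\le\mu_e\sigma_e^2\le\Gamma^3p .
$$
Lemma 2 applies with $X=2\Gamma^2$, and its additive term is at most $\Gamma P^\star\le\Gamma^3p$. Also $E^{[0]}\le\Gamma^3\chi P^\star\le\Gamma^6p$. Hence $E\le\Gamma^7p$.

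In the other direction, $\tau\ge\theta/\Gamma$. This holds initially because $\tau^\star\ge\theta$, and afterwards because $\tau^+\ge t/2\ge\theta/2$. Therefore
$$
\Gamma^{-3/2}\le\tau_e/\sigma_e\le\Gamma^{9/2}.
$$
Over these slots, each $\tau_e$ and each $\nu_e=2\mu_e\tau_e$ varies by a factor of at most $\Gamma^{11}\le2^L$.

*Step 2: the penalties.* Put $\phi=\exp(L\delta)$. Take $c$ small enough that $\phi^3\le1+4L\delta$ and $16\chi L\delta\le1$. By (10) and (16),
$$
1+d^{[j+1]}\le\exp(\delta)\,(1+d^{[j]}).
$$
We show by induction that $1+d^{[i]}\le\Gamma$ at all multiples $i$ of $L$. This holds at $i=0$. If it holds up to $i$, then Step 1 applies up to $i+L$.

For $i\le j<i+L$, inequality (10) bounds both $\lambda^{[j]}/\lambda^{\star[i]}$ and its reciprocal by
$$
\phi(1+qd^{[j]})\le\phi^2(1+qd^{[i]}).
$$
Both parts of Lemma 4 now give $1+d^{[i+L]}\le\phi^3\big(1+\frac{1+q}2d^{[i]}\big)$, and hence
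$$
d^{[i+L]}\le\Big(1-\frac1{4\chi}\Big)d^{[i]}+4L\delta\le\max\{d^{[i]},1\}.
$$
This closes the induction. Iterating the first inequality gives, for every $i$,
$$
d^{[i]}\le C\Gamma\exp\Big(-\frac i{4\chi L}\Big)+C\chi L\delta . \tag{18}
$$

*Step 3: the beam-formers.* For small $c$, (18) gives $d^{[i]}\le1/(24\chi)$ for all $i\ge i_0$, where $i_0\le C\chi L^2$. Step 1 gives $u^{[i_0]}\le\Gamma^6$. A channel change multiplies the norm $\|\cdot\|_\star$ by at most $\exp(\delta)$, and moves $\tau^\star$ by at most $(\exp(\delta)-1)\sqrt\chi$. Lemma 3 therefore yields
$$
u^{[i+1]}\le\Big(1-\frac1{16\chi}\Big)u^{[i]}+C\sqrt\chi\,(d^{[i]}+\delta),\qquad i\ge i_0. \tag{19}
$$
Insert (18) and sum the geometric series, using $L\ge11$ and $\exp(i_0/(4\chi L))\le\Gamma^C$. Together with the error bound of Lemma 3, this gives
$$
u^{[i]}+\mathrm{err}^{[i]}\le\Gamma^C\exp\Big(-\frac i{4\chi L}\Big)+C\chi^{5/2}L\delta,\qquad i\ge i_0 .
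$$
The first claim follows.

*Step 4: a constant channel.* Now $\delta=0$. Since $\lambda_e^\star\tau_e^{\star2}/P^\star\ge\Gamma^{-3}$, we have $|\tau_e/\tau_e^\star-1|\le\Gamma^{3/2}u$. From some time $i_1\ge i_0$ on, with $i_1\le C\chi L^2$, both $\mu/\lambda^\star$ and $\tau/\tau^\star$ therefore lie in $[1/2,2]$. Lemma 4 then applies with $n=4$ and gives
$$
d^{[i+4]}\le\Big(1-\frac1{2\chi}\Big)d^{[i]}.
$$
By (19) and Lemma 3, $\mathrm{err}^{[i]}\le\Gamma^C\exp(-(i-i_1)/(C\chi))$, which proves the second claim. ∎

## IV. Concavity analysis

We now verify (A1)–(A3). The starting point is single-cell up-link down-link duality.

**Theorem 4** ([4], [16], [17])**.** *Let $\mathbf Q\succ0$ and $I_k>0$, and suppose that the problem*
$$
\min\sum_k\mathbf w_k^H\mathbf Q\mathbf w_k\quad\text{s.t.}\quad\frac{|\mathbf h_k^H\mathbf w_k|^2}{\gamma_k}-\sum_{l\ne k}|\mathbf h_k^H\mathbf w_l|^2\ge I_k\quad\forall k
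$$
*is feasible. Then the equations*
$$
\lambda_k\mathbf h_k^H\mathbf v_k=\gamma_k,\qquad\mathbf v_k=\Big(\mathbf Q+\sum_{l\ne k}\lambda_l\mathbf h_l\mathbf h_l^H\Big)^{-1}\mathbf h_k,
$$
*have a unique positive solution, and the optimal value is $\sum_k\lambda_kI_k$. Up to phases, the unique minimizer is $\mathbf w_k=\sqrt{p_k}\,\mathbf v_k$, where $p>0$ makes every constraint tight.*

A general $\mathbf Q$ reduces to $\mathbf Q=\mathbf I$ by a change of variables. Feasibility does not depend on $\mathbf Q$, nor, by scaling, on the $I_k$.

*Proof of (A1).* Apply Theorem 4 at station $b$ with $\mathbf Q=\mathbf I+\sum_{l\notin\mathcal U(b)}\mu_{(b,l)}\mathbf h_{bl}\mathbf h_{bl}^H$. This shows that (5) defines a positive map $\Lambda$.

For each positive vector $(I_k)$, the function $\sum_k\Lambda_k(\mu)I_k$ is a minimum of nondecreasing affine functions of $\mu$. Letting $(I_k)$ tend to a coordinate vector shows that each $\Lambda_k$ is nondecreasing and concave.

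For smoothness, put $Z_{kk}=|\mathbf h_k^H\mathbf v_k|^2/\gamma_k$ and $Z_{kl}=-|\mathbf h_k^H\mathbf v_l|^2$ for $l\ne k$. Tightness means $(\mathbf Zp)_k=I_k>0$. Hence $\mathbf Z\,\mathrm{diag}(p)$ is strictly diagonally dominant, and $\mathbf Z$ is nonsingular. At the solution, the Jacobian of (5) with respect to $\lambda$ is $\mathrm{diag}(\lambda)\mathbf Z^T$. By the implicit function theorem, $\Lambda$ is smooth jointly in $\mu$ and the channel. ∎

*Proof of (A2).* For fixed $\mathbf W$, it is optimal to make the constraints on $t$ tight, and uniquely so when $\mu>0$. What remains is the problem of Theorem 4 in each cell. This gives the value, uniqueness and tightness.

At the minimizer $(\mathbf W,t)$, the affine function $\tilde\mu\mapsto\|\mathbf W\|_F^2+\sum\tilde\mu(t^2-\theta^2)$ lies above $\sum_k\Lambda_k(\tilde\mu)I_k(s)$ and touches it at $\tilde\mu=\mu$. Their gradients agree there, which is (8). ∎

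*Proof of (A3).* The sequence $x^0=0$, $x^{j+1}=\Lambda(x^j)$ is nondecreasing. If $\Lambda(\mu)\le\mu$, it is bounded by $\mu$. If instead (1) is feasible, take $(\tilde{\mathbf W},\tilde\tau,\tilde\tau)\in\mathcal C$. Then (A2) gives
$$
\sum_kx_k^{j+1}\hat\sigma_k^2+\sum x^{j+1}\tilde\tau^2\le\|\tilde{\mathbf W}\|_F^2+\sum x^j\tilde\tau^2,
$$
so $\sum_kx_k^{j+1}\hat\sigma_k^2\le\|\tilde{\mathbf W}\|_F^2$. In either case the sequence converges to a fixed point $\lambda^\star$.

Given a fixed point, (9)–(11) use only (A1) and (A2). Thus the fixed point is unique by (10), and $r\le q<1$ by (9).

By (8), $t(\lambda^\star,\tau)^2=a+\mathbf G\tau^2$ for a vector $a\ge0$. So $\tau^{\star2}=(\mathbf I-\mathbf G)^{-1}a$ defines the unique $\tau^\star\ge0$ with $t(\lambda^\star,\tau^\star)=\tau^\star$. The beam-formers $\mathbf W(\lambda^\star,\tau^\star)$ are therefore feasible for (1). They are optimal by (11) with $\tilde s=\tilde t$.

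The value in (A2) now reads $P^\star=\sum_k\lambda_k^\star\sigma_k^2$. Finally, (8) and (9) give $\sum\lambda^\star\tau^{\star2}\le P^\star+q\sum\lambda^\star\tau^{\star2}$, which is the last assertion. ∎

It remains to justify the remark after Theorem 2. The feasible channels form an open set, because scaling up a feasible $\mathbf W$ makes every SINR constraint strict. Since $\mathbf I-\mathbf G$ is invertible, $\lambda^\star$ and $\tau^{\star2}$ are smooth on this set. With noise splitting both are positive. Their logarithms are therefore bounded and Lipschitz on every compact subset, and the load is bounded there.

## V. Comparison with fixed penalties

For fixed $\rho$, the pair $(\tau+\nu/\rho,\ \tau-\nu/\rho)$ follows a Douglas–Rachford iteration in the $\rho$-weighted inner product [18]. Hence $z\mapsto z^+$ is nonexpansive in $\|\cdot\|_\rho$, and its step lengths do not increase. By Lemma 1, $z^\star$ is a fixed point for every $\rho$.

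*Proof of Theorem 3(a).* Take a nonzero $\psi\ge0$, as small as desired, with $\mathbf G\psi=r\psi$. Let $\mu=\lambda^\star$ and $s=\sqrt{\tau^{\star2}+\psi}$. Then $t=\sqrt{\tau^{\star2}+r\psi}$ by (8). Concavity of the square root gives $r(s-\tau^\star)\le t-\tau^\star\le s-\tau^\star$, and so
$$
0\le s-t\le(s+t-2\tau^\star)/\ell .
$$
Set $z^{[0]}=\big((s+t)/2,\ \lambda^\star(s+t)\big)$, which does not depend on $\rho$. For any $\rho$, solve (12) for $z^{[-1]}=(\tau,\nu)$. By (13), its successor is $z^{[0]}$. With the weights $w=\rho/4+\lambda^{\star2}/\rho$,
$$
\|z^{[0]}-z^{[-1]}\|_\rho^2=\sum w(s-t)^2,\qquad\|z^{[0]}-z^\star\|_\rho^2=\sum w(s+t-2\tau^\star)^2 .
$$
Every later step thus has length at most $\|z^{[0]}-z^\star\|_\rho/\ell$. The triangle inequality finishes the proof. ∎

For the other two parts we need the dependence of the Jacobian on $\rho$. Assume $\tau^\star>0$ and define
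$$
A_{fe}=G_{ef}\frac{\tau_f^\star}{\tau_e^\star}\sqrt{\frac{\lambda_e^\star}{\lambda_f^\star}},\qquad
R_{ef}=-\frac{\sqrt{\lambda_e^\star\lambda_f^\star}}{2\tau_e^\star\tau_f^\star}\sum_kI_k(\tau^\star)\,\partial_e\partial_f\Lambda_k(\lambda^\star).
$$
Since $\mathbf A$ is similar to $\mathbf G^T$, we may also define
$$
\mathbf Y=(\mathbf I-\mathbf A)^{-1},\qquad\mathbf F=2\mathbf Y-\mathbf I,\qquad\mathbf S=2\mathbf Y^T\mathbf R\mathbf Y .
$$
None of these matrices depends on $\rho$.

**Lemma 5.** *Let $\mathbf D=\mathrm{diag}(2\lambda^\star/\rho)$. The fixed-penalty step is smooth in $(z,\rho)$ near $z=z^\star$, and its Jacobian $\mathbf J$ at $z^\star$ has no eigenvalue $1$. The matrix $\mathbf J(\mathbf I-\mathbf J)^{-1}$ is similar to*
$$
\mathbf N=\begin{pmatrix}\mathbf S&\mathbf F^T-\mathbf S\\ \mathbf S-\mathbf F&\mathbf F+\mathbf F^T-\mathbf S\end{pmatrix}\begin{pmatrix}\mathbf D^{-1}&0\\0&\mathbf D\end{pmatrix}. \tag{20}
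$$

The proof is in Appendix B. An eigenvalue $\zeta$ of $\mathbf N$ corresponds to the eigenvalue $\zeta/(1+\zeta)$ of $\mathbf J$. So if $|\zeta|\ge x$, the local rate is at least $x/(1+x)$.

*Proof of Theorem 3(b).* Mirror symmetry means that $\mathbf h_{11}=\mathbf h_{22}$ and $\mathbf h_{12}=\mathbf h_{21}$, with equal targets and noise variances. The all-ones vector is then an eigenvector of $\mathbf F=\mathbf F^T$ with eigenvalue $\ell$, and of $\mathbf S$ with some eigenvalue $S$. Also, $\mathbf D$ is a multiple of $\mathbf I$.

Thus $\mathbf N$ has a two-dimensional invariant subspace on which its determinant is
$$
S(2\ell-S)+(\ell-S)^2=\ell^2,
$$
whatever $\rho$ is. The local rate is therefore at least $\ell/(1+\ell)=(1+r)/2$.

Since $z^\star$ is fixed for all $\rho$, the derivative of the step with respect to $\rho$ vanishes there. The fixed penalty $2\lambda^\star$ consequently has the same Jacobian as Algorithm 1, and Theorem 1(c) gives equality. ∎

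*Proof of Theorem 3(c).* Let station $k$ serve user $k$, with $\sigma_k=1$, $\gamma_k=2/3$ and
$$
\mathbf h_{11}=\sqrt g\binom10,\quad\mathbf h_{21}=\sqrt g\binom11,\quad\mathbf h_{22}=\binom10,\quad\mathbf h_{12}=\binom11 .
$$
Number each link by its user. Equation (5) gives
$$
\Lambda_1(\mu)=\frac{\varphi(\mu_2)}g,\qquad\Lambda_2(\mu)=\varphi(g\mu_1),\qquad\varphi(x)=\frac23\cdot\frac{1+2x}{1+x}.
$$
Here $\varphi(0)=2/3$, $\varphi(1)=1$ and $\varphi'(1)=-\varphi''(1)=1/6$. Hence $\lambda^\star=(1/g,1)$, $\chi=3/2$, $G_{12}=g/6$, $G_{21}=1/(6g)$ and $r=1/6$. Algorithm 1 has local rate $7/12$.

By (8), $\mathbf R$ is diagonal with
$$
R_{ee}=\frac{\tau_e^{\star2}-\theta_e^2}{2\tau_e^{\star2}}\in[0,1/2].
$$
Since $\tau_1^{\star2}-\theta_1^2=G_{12}I_2(\tau^\star)\ge1/6$ and $\theta_1^2\le1/2$, we have $R_{11}\ge1/8$. The matrix $\mathbf A^T\mathbf A$ is also diagonal, with entries
$$
A_{fe}^2=\frac{G_{ef}\tau_f^{\star2}}{\tau_e^{\star2}}\cdot\frac{\lambda_e^\star G_{ef}}{\lambda_f^\star}\le\frac16 .
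$$
Therefore
$$
\mathbf F+\mathbf F^T-\mathbf S=2\mathbf Y^T(\mathbf I-\mathbf A^T\mathbf A-\mathbf R)\mathbf Y\succeq\tfrac23\mathbf Y^T\mathbf Y .
$$
As $\mathbf Y\ge\mathbf I$ entrywise, the diagonal entries of this matrix are at least $2/3$. Likewise $S_{11}\ge1/4$ and $S_{22}\ge0$. For a common penalty, $\mathbf D=\mathrm{diag}(2/(g\rho),\,2/\rho)$, and so
$$
\mathrm{tr}\,\mathbf N\ge\frac{g\rho}8+\frac4{3\rho}\ge2\sqrt{g/6}.
$$
One of the four eigenvalues of $\mathbf N$ has modulus at least $\sqrt{g/24}\ge\sqrt g/5$. The local rate is thus at least $1-5/\sqrt g$. ∎

For example, at a near-far ratio of 40 dB every common penalty has local rate at least $0.95$, against $7/12$ for Algorithm 1. With noise splitting and $\tau^{[0]}=\nu^{[0]}=1$, Theorem 2 applies to this network with $\Gamma=O(g)$. It gives $O(\log^2(2g)+\log(1/\epsilon))$ iterations.

## VI. Conclusions

The ADMM penalty of an interference link has a natural value, namely twice the virtual up-link power of the user who suffers the interference. The ratio $\nu_e/\tau_e$ finds this value from quantities that both ends of the link already hold, and turns ADMM into a damped up-link power iteration. This yields global convergence without safeguards and an exact local rate. With noise splitting it also yields iteration and tracking bounds governed by the load, with only logarithmic dependence on the size and imbalance of the network. The tracking bound assumes slow fading, and we do not claim that its power of $\chi$ is sharp.

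## Appendix A

*Proof of Lemma 3.* All vector norms below are $\|\cdot\|_\star$. By (10), both $\mu$ and $\lambda$ lie in $[(1-d)\lambda^\star,(1+d)\lambda^\star]$. So (15) gives $|s-\tau|\le d\tau$, and
$$
u_1\triangleq\|s-\tau^\star\|\le u+d(u+\sqrt\chi).
$$

Put $\hat t=t(\lambda^\star,s)$. By (8) and the reverse triangle inequality,
$$
(\hat t_e-\tau_e^\star)^2\le\sum_fG_{ef}(s_f-\tau_f^\star)^2 .
$$
Then (9) gives $\|\hat t-\tau^\star\|\le\sqrt q\,u_1\le(1-\frac1{2\chi})u_1$.

Inequality (14) for the pairs $(\mu,s)$ and $(\lambda^\star,s)$ gives
$$
\sum\mu(t-\hat t)^2\le\sum(\lambda^\star-\mu)\hat t(t-\hat t).
$$
By the Cauchy–Schwarz inequality, $\|t-\hat t\|\le2d\|\hat t\|\le2d(\sqrt\chi+u_1)$. Since $\tau^+=(s+t)/2$,
$$
\|\tau^+-\tau^\star\|\le\Big(1-\frac1{4\chi}\Big)u_1+d(\sqrt\chi+u_1)\le\Big(1-\frac1{4\chi}\Big)u+3d(u+\sqrt\chi).
$$
The first claim follows from $3d\le1/(8\chi)$.

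The same estimates bound $\|s-\tau^\star\|$ and $\|t-\tau^\star\|$ by $C(u+\sqrt\chi d)$. Inequality (14) for $(\mu,s)$ and $(\lambda^\star,\tau^\star)$ gives
$$
\frac{\|\mathbf W-\mathbf W^\star\|_F^2}{P^\star}\le(1+d)\|s-\tau^\star\|^2+d\sqrt\chi\,\big(\|s-\tau^\star\|+\|t-\tau^\star\|\big)\le C(u+\sqrt\chi d)^2 .
$$

Finally, let $a_k(x)^2$ be the intra-cell interference of user $k$ plus $I_k(x)$. Since (2) is tight, $\sqrt{\mathrm{SINR}_k/\gamma_k}=a_k(s)/a_k(t)$. Moreover,
$$
a_k(t)\ge\sigma_k,\qquad(a_k(s)-a_k(t))^2\le\sum_{e:\,k(e)=k}(s_e-t_e)^2 .
$$
The second term of (7) is therefore at most $\|s-t\|^2\le C(u+\sqrt\chi d)^2$. ∎

## Appendix B

*Proof of Lemma 5.* Equations (12) and (13) express $z$ and $z^+$ as smooth functions of $(\mu,s,\rho)$ near $(\mu,s)=(\lambda^\star,\tau^\star)$. Use dots for first-order variations at fixed $\rho$, and scale them as
$$
\xi=\sqrt{\lambda^\star}\,\dot s,\quad\eta=\sqrt{\lambda^\star}\,\dot t,\quad\beta=\frac{\tau^\star\dot\mu}{\sqrt{\lambda^\star}},\quad\alpha=\frac{\tau^\star\dot\lambda}{\sqrt{\lambda^\star}},\quad x=\sqrt{\lambda^\star}\,\dot\tau,\quad y=\frac{\dot\nu}{2\sqrt{\lambda^\star}} .
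$$
Differentiating $\lambda=\Lambda(\mu)$ and (8) gives $\alpha=\mathbf A\beta$ and $\eta=\mathbf A^T\xi-\mathbf R\beta$.

Put $a=\mathbf D^{-1}(x^+-x)$ and $b=\mathbf D(y^+-y)$. Differentiating (13) gives
$$
x^+=\frac{\xi+\eta}2,\quad y^+=x^++\frac{\alpha+\beta}2,\quad b=\frac{\eta-\xi}2,\quad a-b=\frac{\beta-\alpha}2 .
$$
The last two equations have the unique solution
$$
\beta=2\mathbf Y(a-b),\qquad\xi=-\mathbf Y^T(2b+\mathbf R\beta).
$$
Thus $(\mu,s)\mapsto z^+-z$ has an invertible derivative. Nonexpansiveness gives $\|z^+-z\|_\rho\le2\|z-z^\star\|_\rho$, so $(\mu,s)\mapsto z$ has an invertible derivative as well. The inverse function theorem now shows that the step is smooth and that $\mathbf J-\mathbf I$ is invertible.

Substituting into the first two equations,
$$
-x^+=\mathbf S(a-b)+\mathbf F^Tb,\qquad-y^+=-x^+-\mathbf F(a-b).
$$
This says that $(x^+,y^+)=-\mathbf N(x^+-x,\,y^+-y)$. In the coordinates $(x,y)$ we therefore have $\mathbf J=\mathbf N(\mathbf I-\mathbf J)$. ∎
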